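# The Smallest Sieve for Efficient Weighting Estimation of the Average Treatment Effect with Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2018) estimated the average treatment effect under unmeasured confounding with weights calibrated on a sieve of dimension $K$. They proved efficiency under conditions that require $K\gg N^{1/(2\alpha)}$ and an approximation exponent $\alpha>5/2$. This paper determines how slowly $K$ can grow. We require efficiency uniformly over a Hölder model with known smoothness-to-dimension ratio $\alpha>1/4$, a bounded outcome, a strong instrument with overlap, and a covariate density bounded above and below. Consider outcome-blind weights in a $K$-dimensional space chosen without looking at the treatments. We show that such weights can be efficient if and only if $K/N^{\kappa}\to\infty$, where
$$\kappa=\max\Big\{\frac1{4\alpha+1},\ \frac1{2\alpha}-1\Big\}.$$
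The threshold is attained by calibrating on a randomly drawn sieve. The same threshold is exact for the number of bits that must pass between the treatment data and the outcome data. Consequently, numerically stable nonlinear weights can save at most a factor $\log N$.

## 1 Introduction

Many efficient estimators of the average treatment effect (ATE) fit their nuisance functions on a sieve whose dimension $K$ grows with the sample size $N$. Examples include inverse probability weighting (Hirano, Imbens and Ridder, 2003), calibration (Chan, Yam and Zhang, 2016) and imputation (Han and Ding, 2026). Suppose the sieve approximates the nuisance functions at rate $K^{-\alpha}$. The best bias bounds we know of are then of order $K^{-2\alpha}$, which calls for $K\gg N^{1/(4\alpha)}$ (Robins et al., 2008; Liu, Mukherjee, Newey and Robins, 2017; Newey and Robins, 2018). These are sufficient conditions for particular estimators.

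When some confounders are unmeasured, Wang and Tchetgen Tchetgen (2018) identified the ATE from a binary instrument. Ai, Huang and Zhang (2018, hereafter AHZ) gave an efficient weighting estimator of it in which the endogenous treatment enters only through $K$ fitted coefficients. Their theory needs $K\gg N^{1/(2\alpha)}$. Their simulations, on the other hand, mostly select $K=2$, which they take as a sign that the sieve may grow slowly. This raises the question of how small a sieve any such method could use.

We answer the question for the Hölder model of Section 2, with efficiency required uniformly over the model. For weights in a linear sieve, the necessary and sufficient growth is $K\gg N^{1/(4\alpha+1)}$ when $\alpha\ge1/\sqrt8$, and $K\gg N^{1/(2\alpha)-1}$ when $1/4<\alpha\le1/\sqrt8$. Both are polynomially smaller than $N^{1/(4\alpha)}$. More precisely, we find for every $K$ the smallest possible order of the remainder in the efficient expansion. The same order is optimal among all procedures that exchange $K$ bits between a holder of the treatments and a holder of the outcomes. The AHZ estimator does not reach this limit: with a nonrandom basis that spans the constants and obeys their upper bound on $K$, it needs $K\gg N^{1/(4\alpha)}$.

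Several ideas come from earlier work.

- The remainder criterion follows Newey and Robins (2018). Our bias correction is a form of the series expansion behind higher-order influence functions.
- The random sieve is an application of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). The gain of half an order from randomization goes back to Bakhvalov (1959).
- Gopalan et al. (2025) found communication rates of the same type as our first regime, up to logarithms, for bilinear forms whose arguments carry no sampling error. Their lower bounds for those rates use the Gap-Hamming theorem of Chakrabarti and Regev (2012).
- Our lower bounds use random sign perturbations as in Robins et al. (2009), and the information method of Liu, Cuff and Verdú (2017) and Hadar et al. (2019).

The last two papers treat correlated signs and Gaussian pairs, and Liu (2021) treats biased bits. Here each party holds a noisy sample about its sign, so we prove the required inequality by a stopping argument (Lemma A.2).

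Section 2 sets out the model. Section 3 constructs the estimator, and Section 4 gives the matching lower bounds. Section 5 draws the consequences for the tuning parameters of AHZ, and Section 6 concludes. The proofs are in the Appendix.

## 2 Basic Framework

We observe $N$ independent copies of $(X,Z,D,Y)$, where the instrument $Z$ and the treatment $D$ are binary. Write
$$p_z^D(x)=\mathbb E[D|Z=z,X=x],\qquad p_z^Y(x)=\mathbb E[Y|Z=z,X=x],$$
and let $\delta^D=p_1^D-p_0^D$ and $\delta=(p_1^Y-p_0^Y)/\delta^D$.

Let $U$ denote the unmeasured confounders. Suppose that $Z$ satisfies the exclusion restriction, that $Z\perp U|X$, and that $(Y(0),Y(1))\perp(D,Z)|(X,U)$. Suppose also that one of
$$\mathbb E[D|Z=1,X,U]-\mathbb E[D|Z=0,X,U]\quad\text{and}\quad\mathbb E[Y(1)-Y(0)|X,U]$$
does not depend on $U$. Wang and Tchetgen Tchetgen (2018) showed that, if $\delta^D\neq0$, the ATE is $\tau=\mathbb E[\delta(X)]$. Its efficient influence function is
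$$\varphi=w\,(Y-y)+\delta(X)-\tau,\qquad w=\frac{2Z-1}{f_{Z|X}(Z|X)\,\delta^D(X)},\qquad y=m(X)+\delta(X)D,$$
where $m=p_0^Y-\delta p_0^D$. Direct calculation gives
$$\mathbb E[w|X]=0,\qquad \mathbb E[wD|X]=1,\qquad \mathbb E[Y-y|X,Z]=0.\tag{2.1}$$

Fix $r\ge1$, $M\ge4$ and $s>r/4$, and put $\alpha=s/r$. The model $\mathcal P$ consists of the laws that satisfy the following conditions.

**Assumption 2.1.** $X$ has a density on $[0,1]^r$ with values in $[1/M,M]$.

**Assumption 2.2.** $f_{Z|X}\ge1/M$, $|\delta^D|\ge1/M$ and $|Y|\le M$.

**Assumption 2.3.** The functions $f_{Z|X}(1|\cdot)$, $p_z^D$ and $p_z^Y$ have Hölder norm of order $s$ at most $M$. That is, their derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

The density and the instrument propensity are unknown, and the density need not be smooth. For splines of sufficient order, $\alpha$ is the approximation exponent used by AHZ. They allow unbounded $Y$ and $1/\delta^D$, and they impose no smoothness on $p_0^D$. Our upper bounds use these extra restrictions, and our lower bounds hold in spite of them. Constants $c,C>0$ depend only on $(r,s,M)$ unless stated otherwise.

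Let $\mathbb P_N$ denote the sample mean. The *remainder* of an estimator is
$$R(\hat\tau)=\hat\tau-\tau-\mathbb P_N\varphi .$$
We call $\hat\tau$ *efficient on $\mathcal P$* if $\sqrt N R(\hat\tau)\to0$ in probability, uniformly over $\mathcal P$. This is the uniform version of the expansion that AHZ prove.

We call $(X_i,Z_i)_{i\le N}$ the *design*. Estimators may use a random *seed* that is independent of the data. Their size is measured in two ways.

**Definition 2.4.** The class $\mathcal S(K)$ consists of the estimators $N^{-1}\sum_iW_iY_i$ with $W\in V$. Here $V\subset\mathbb R^N$ is a linear space of dimension at most $K$, determined by the design and the seed. The vector $W$ may depend in any way on the design, the seed and the treatments.

**Definition 2.5.** Two parties know the design and the seed. The first also knows $(D_i)$ and the second also knows $(Y_i)$. They exchange bits, after which the second reports $\hat\tau$. The design, the seed and the earlier bits determine who speaks next and when to stop. The class $\mathcal B(K)$ consists of the estimators for which the expected number of bits is at most $K$ under every law in $\mathcal P$.

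Every estimator belongs to $\mathcal B(N)$, because the first party can send all the treatments. Our results are expressed through
$$\Delta(N,K)=\max\Big\{\bar K^{-2\alpha-1/2},\ \big(N\sqrt{\bar K}\big)^{-2\alpha/(2\alpha+1)}\Big\},\qquad \bar K=\min\{K,N^{2/(4\alpha+1)}\}.\tag{2.2}$$

## 3 Point Estimation

A partition into $K$ cubes leaves a bias of order $K^{-2\alpha}$. This bias is a sum of local contributions, so it can be estimated by refining a random sample of cubes. We first construct weights on one cube.

### 3.1 Estimation of $w$

Let $\mathcal Q_j$ be the partition of $[0,1]^r$ into $k_j=2^{jr}$ dyadic cubes. Fix an orthonormal basis of the polynomials on $[0,1]^r$ of degree less than $s$. For $Q\in\mathcal Q_j$, let $u_Q(X)$ be this basis composed with the affine map of $Q$ onto the unit cube, and set it to zero outside $Q$. Define
$$v_Q=\begin{pmatrix}Zu_Q\\(1-Z)u_Q\end{pmatrix},\qquad h_Q=\begin{pmatrix}u_Q\\Du_Q\end{pmatrix},\qquad e_Q=\begin{pmatrix}0\\u_Q\end{pmatrix}.$$

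By (2.1), $\mathbb E[wh_Q]=\mathbb E[e_Q]$. We look for weights $\lambda^\top v_Q$ that satisfy this calibration equation. Its matrix is $\Sigma_Q=k_j\mathbb E[h_Qv_Q^\top]$. Appendix A.1 gives constants $j_0$ and $M_0$ such that $\|\Sigma_Q^{-1}\|\le M_0$ for all $j\ge j_0$.

Put $q=\lceil2(4\alpha+1)/(4\alpha-1)\rceil$. Split the sample into $q+2$ equal folds, discarding at most $q+1$ observations, and denote the fold means by $\mathbb P_{(0)},\dots,\mathbb P_{(q+1)}$. Let $G_Q$ be the inverse of $\hat\Sigma_Q=k_j\mathbb P_{(0)}[h_Qv_Q^\top]$ if that inverse exists and has operator norm at most $2M_0$. Otherwise let $G_Q=0$. Starting from $\hat\lambda_0=0$, take one step on each new fold:
$$\hat\lambda_l=\hat\lambda_{l-1}+k_jG_Q\,\mathbb P_{(l)}\big[e_Q-h_Qv_Q^\top\hat\lambda_{l-1}\big],\qquad l=1,\dots,q.$$
The estimated weight and the contribution of the cube are
$$\hat w_Q=\hat\lambda_q^\top v_Q,\qquad\hat\tau_Q=\mathbb P_{(q+1)}[\hat w_QY].$$

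### 3.2 Estimation of $\tau$

Take an integer $K_0$ with $k_{j_0}\le K_0\le N^{2/(4\alpha+1)}$. Let $J$ and $L$ be the largest integers such that
$$k_J\le K_0,\qquad k_L\le\Delta(N,K_0)^{-1/(2\alpha)}=\min\big\{K_0^{1+1/(4\alpha)},\ (N\sqrt{K_0})^{1/(2\alpha+1)}\big\}.$$
Then $J\le L$ and $k_L\le N^{2/(4\alpha+1)}$. For $J\le j<L$, use the seed to draw
$$n_j=\Big\lceil K_0\big\{(k_J/k_j)^{2\alpha}+k_j/k_L\big\}\Big\rceil$$
cubes $Q_{j1},\dots,Q_{jn_j}$, independently and uniformly from $\mathcal Q_j$. Most draws fall at the coarse levels, where the approximation error is largest, and at the fine levels, where the sampling error is largest.

Let $d_Q=\sum_{Q'}\hat\tau_{Q'}-\hat\tau_Q$, where the sum runs over the $2^r$ children of $Q$. Form
$$\sum_{Q\in\mathcal Q_J}\hat\tau_Q+\sum_{j=J}^{L-1}\frac{k_j}{n_j}\sum_{i=1}^{n_j}d_{Q_{ji}}.\tag{3.1}$$
The estimator is the average of (3.1) over the $q+2$ cyclic relabelings of the folds, with the same cubes each time.

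Since $L-J\le C\log(2K_0)$, at most $CK_0$ cubes are used. The estimator depends on the data only through the fold means of $h_Qv_Q^\top$, $e_Q$ and $v_QY$ on those cubes. These are at most $C_1K_0$ numbers, for a constant $C_1\ge q+2$. Given $K$, let $\hat\tau_K$ be this estimator with $K_0=\lfloor\bar K/C_1\rfloor$, and let $\hat\tau_K=0$ if $K_0<k_{j_0}$.

### 3.3 Large Sample Properties

**Theorem 3.1.** *Under Assumptions 2.1–2.3 with $\alpha>1/4$, the estimator $\hat\tau_K$ belongs to $\mathcal S(K)$ and is a function of the seed and at most $K$ sample moments. For all $N,K\ge1$,*
$$\sup_{P\in\mathcal P}\mathbb E\big[R(\hat\tau_K)^2\big]\le C\Delta(N,K)^2 .$$

Recording each moment to polynomial precision would cost about $K\log N$ bits. A different compression of the same local weights removes the logarithm.

**Theorem 3.2.** *Under the same assumptions, for all $N,K\ge1$ some estimator in $\mathcal B(K)$ satisfies the same bound. It is linear in the outcomes, and only the first party speaks.*

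## 4 Lower Bounds

Neither upper bound can be improved in order.

**Theorem 4.1.** *Let $\mathcal P$ be given by Assumptions 2.1–2.3 with $\alpha>1/4$. There are $c>0$ and $N_0$ such that, for all $N\ge N_0$, all $K\ge1$ and all $\hat\tau\in\mathcal S(K)\cup\mathcal B(K)$,*
$$\sup_{P\in\mathcal P}P\big(|R(\hat\tau)|\ge c\,\Delta(N,K)\big)\ge c .$$

The laws used in the proof have uniform covariates, a completely randomized instrument, a binary outcome and a binary unmeasured confounder. They satisfy all the identification conditions of Section 2, including both no-interaction conditions. Knowing the covariate density and the instrument propensity therefore does not lower the bound.

**Corollary 4.2.** *In the same model, let $\kappa=\max\{1/(4\alpha+1),\,1/(2\alpha)-1\}$. For any sequence $K=K_N$, the following are equivalent:*

1. *some sequence of estimators in $\mathcal S(K)$ is efficient on $\mathcal P$;*
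2. *some sequence of estimators in $\mathcal B(K)$ is efficient on $\mathcal P$;*
3. *$K/N^\kappa\to\infty$.*

*When they hold, $\sqrt N(\hat\tau_K-\tau)\xrightarrow{d}\mathcal N(0,\mathbb E[\varphi^2])$ under every $P\in\mathcal P$.*

The two terms in (2.2) have different sources. The first is the cost of describing a smooth first stage by $K$ numbers. The second arises because the fine features of the first stage lie below the noise level, so the weights must carry noise together with signal. The second term sets the threshold when $\alpha<1/\sqrt8$. At $\alpha=1/\sqrt8$ we have $\kappa=\sqrt2-1$, and $\kappa\to1$ as $\alpha\downarrow1/4$.

Taking $K=N$ in Theorem 4.1 shows that no estimator at all has a remainder of uniformly smaller order than $N^{-4\alpha/(4\alpha+1)}$. Theorem 3.1 reaches this order with $N^{2/(4\alpha+1)}$ moments.

## 5 Selection of Tuning Parameters

The weights of AHZ are nonlinear in their coefficients. Given bases $u_{K_1},u_{K_2}$ and a concave function $\rho$, they are
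$$W=\frac{\hat z}{\tanh(\hat\gamma^\top u_{K_2}(X))},\qquad \hat z=Z\rho'(\hat\lambda^\top u_{K_1}(X))-(1-Z)\rho'(\hat\beta^\top u_{K_1}(X)).$$
Here $\hat\lambda$ maximizes $\mathbb P_N[Z\rho(\lambda^\top u_{K_1})-\lambda^\top u_{K_1}]$, and $\hat\beta$ is defined likewise with $1-Z$. The vector $\hat\gamma$ maximizes $\mathbb P_N[D\hat z\,\gamma^\top u_{K_2}-\log\cosh(\gamma^\top u_{K_2})]$. The treatments affect the estimator only through $\hat\gamma$.

More generally, suppose that $\hat\tau$ is computed from the design, the seed, the outcomes and a vector $\hat\gamma\in\mathbb R^K$, and that $\hat\gamma$ is computed without the outcomes. A single real number can encode all the treatments, so a lower bound needs some restriction. Call $\hat\tau$ *stable* if, for some fixed $b>0$ and with probability tending to one uniformly over $\mathcal P$:

- the coordinates of $\hat\gamma$ are at most $N^b$ in absolute value;
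- rounding them to the nearest multiples of $N^{-b}$ changes $\hat\tau$ by at most $1/N$.

**Corollary 5.1.** *Under Assumptions 2.1–2.3 with $\alpha>1/4$, a stable estimator can be efficient on $\mathcal P$ only if $K\log N/N^\kappa\to\infty$.*

The AHZ estimator is stable whenever $\|u_{K_2}(X_i)\|$, $\|\hat\gamma\|$, $|\hat z_i|$ and the reciprocal fitted first stage are bounded by a power of $N$, with probability tending to one uniformly. The corollary then applies to $K_2$, whatever $K_1$ and $\rho$ may be. A choice among polynomially many bases or dimensions, made without the outcomes, adds one coordinate to $\hat\gamma$. The bound thus also applies to the largest $K_2$ allowed in the selection rule of AHZ.

For nonrandom bases the requirement is polynomially stronger.

**Proposition 5.2.** *Let $u_{K_1},u_{K_2}$ be nonrandom orthonormal systems in $L^2[0,1]^r$ whose spans contain the constants, and let $\zeta$ bound their Euclidean norms. As in AHZ, suppose that $K_1\asymp K_2$ and $\zeta^4K_2^3/N\to0$. Let $\rho$ be twice continuously differentiable, with $\rho''<0$ and with $2$ in the range of $\rho'$. If the AHZ estimator is efficient on $\mathcal P$, then $K_2/N^{1/(4\alpha)}\to\infty$.*

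For every $\alpha>1/4$ we have $\kappa<1/(4\alpha)$. No choice of such a basis, and no choice of $\rho$, therefore matches the random sieve of Section 3.

## 6 Concluding Remarks

AHZ showed that more than $N^{1/(2\alpha)}$ calibration moments give an efficient estimator when $\alpha>5/2$. In the Hölder model with $\alpha>1/4$, the exact requirement for linear sieve weights is $K\gg N^\kappa$. The same requirement is exact in bits, and stable nonlinear weights improve on it by at most a logarithm.

Our lower bounds concern uniform efficiency and do not exclude a smaller sieve at a particular law. Our estimator uses $s$ and $M$, and we have not studied its finite sample behavior. We leave open the threshold when the first stage and the outcome regressions have different smoothness.

## References

Ai, C., L. Huang and Z. Zhang (2018): "A simple and efficient estimation of the average treatment effect in the presence of unmeasured confounders," arXiv:1807.05678.

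Alon, N., Y. Matias and M. Szegedy (1999): "The space complexity of approximating the frequency moments," *Journal of Computer and System Sciences*, 58.

Bakhvalov, N. S. (1959): "On the approximate calculation of multiple integrals," *Vestnik Moskovskogo Universiteta*, 4.

Chakrabarti, A. and O. Regev (2012): "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM Journal on Computing*, 41.

Chan, K. C. G., S. C. P. Yam and Z. Zhang (2016): "Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting," *Journal of the Royal Statistical Society B*, 78.

Elias, P. (1975): "Universal codeword sets and representations of the integers," *IEEE Transactions on Information Theory*, 21.

Giles, M. B. (2008): "Multilevel Monte Carlo path simulation," *Operations Research*, 56.

Gopalan, P., R. Meka, P. Raghavendra, M. Singhal and A. Wigderson (2025): "The communication complexity of distributed estimation," arXiv:2511.21015.

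Hadar, U., J. Liu, Y. Polyanskiy and O. Shayevitz (2019): "Communication complexity of estimating correlations," arXiv:1901.09100.

Han, F. and P. Ding (2026): "Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect," arXiv:2609.38692.

Heinrich, S. (1998): "Monte Carlo complexity of global solution of integral equations," *Journal of Complexity*, 14.

Hirano, K., G. W. Imbens and G. Ridder (2003): "Efficient estimation of average treatment effects using the estimated propensity score," *Econometrica*, 71.

Liu, J. (2021): "A few interactions improve distributed nonparametric estimation, optimally," arXiv:2107.00211.

Liu, J., P. Cuff and S. Verdú (2017): "Secret key generation with limited interaction," *IEEE Transactions on Information Theory*, 63.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017): "Semiparametric efficient empirical higher order influence function estimators," arXiv:1705.07577.

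Newey, W. K. and J. M. Robins (2018): "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3.

Wang, L. and E. Tchetgen Tchetgen (2018): "Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables," *Journal of the Royal Statistical Society B*, 80.

## A Appendix

We write $\|\cdot\|_2$ for the root mean square of a random variable. For a random function $F$, the symbol $P[F]$ means integration over a new observation with $F$ held fixed.

### A.1 Expansion on a Cube

We first bound $\Sigma_Q^{-1}$. Let $T_z=k_j\mathbb E[1\{Z=z\}u_Qu_Q^\top]$, whose eigenvalues lie in $[M^{-2},M]$. For any $x\in Q$,
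$$\Sigma_Q=\begin{pmatrix}I&I\\p_1^D(x)I&p_0^D(x)I\end{pmatrix}\begin{pmatrix}T_1&0\\0&T_0\end{pmatrix}+O\big(2^{-j\min(s,1)}\big).$$
The first factor has a bounded inverse because $|\delta^D|\ge1/M$. This gives $j_0$ and $M_0$.

Define $\eta_j^2=k_j^{-2\alpha}+k_j/N$ and $R_Q=\hat\tau_Q-\Lambda_Q$, where
$$\Lambda_Q=\mathbb E[\delta1_Q]+(\mathbb P_{(q)}-P)[(\delta-wy)1_Q]+(\mathbb P_{(q+1)}-P)[wY1_Q].$$
The quantity $\Lambda_Q$ is additive over disjoint cubes. Its sum over a partition, averaged over the relabelings of the folds, is $\tau+\mathbb P_N\varphi+O(1/N)$. The last term accounts for the discarded observations.

**Lemma A.1.** *If $j\ge j_0$, $k_j\le N^{2/(4\alpha+1)}$ and $Q\in\mathcal Q_j$, then*
$$\Big\|\sup_{x\in Q,\,z}|\hat w_Q-w|\Big\|_2\le C\eta_j,\qquad\|R_Q\|_2\le\frac{C\eta_j^2}{k_j},\qquad\Big\|\sum_{Q\in\mathcal Q_j}R_Q\Big\|_2\le Ck_j^{-2\alpha}.$$

*Proof.* Write $k=k_j$, $\eta=\eta_j$, $\Sigma=\Sigma_Q$, $G=G_Q$ and $\sigma=\sqrt{k/N}\le1$.

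*Population quantities.* Let $\lambda$ and $\beta$ solve $\Sigma\lambda=k\mathbb E[e_Q]$ and $\Sigma^\top\beta=k\mathbb E[v_QY]$. Both are bounded. Put
$$w_Q=\lambda^\top v_Q,\qquad y_Q=\beta^\top h_Q,\qquad\delta_Q=\beta^\top e_Q .$$
The functions $w(z,\cdot)$, $m$ and $\delta$ have bounded Hölder norms. Taylor expansion therefore gives $\lambda^\circ$ with $|w-\lambda^{\circ\top}v_Q|\le Ck^{-\alpha}$ on $Q$. By (2.1),
$$\Sigma(\lambda-\lambda^\circ)=k\mathbb E[h_Q(w-v_Q^\top\lambda^\circ)]=O(k^{-\alpha}).$$
The same argument applies to $\beta$ and the Taylor coefficients of $(m,\delta)$, since $\mathbb E[v_QY]=\mathbb E[v_Qy]$. Hence $w_Q-w$, $y_Q-y$ and $\delta_Q-\delta$ are all $O(k^{-\alpha})$ on $Q$. Using (2.1) and then $\mathbb E[v_Q(y_Q-y)]=0$,
$$\mathbb E[(\delta_Q-\delta)1_Q]=\mathbb E[w(y_Q-y)1_Q]=\mathbb E[(w-w_Q)(y_Q-y)1_Q]=O(k^{-1-2\alpha}).\tag{A.1}$$

*The iteration.* Write $O_*(x)$ for a variable whose $L^t$ norm is at most $C_tx$ for every finite $t$. By Rosenthal's inequality, $k(\mathbb P_{(l)}-P)[F]=O_*(\sigma)$ for each bounded nonrandom $F$ supported on $Q$.

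Let $H=I-G\Sigma$. If $G\ne0$, then $H=G(\hat\Sigma_Q-\Sigma)$. If $G=0$, then $H=I$ and $\|\hat\Sigma_Q-\Sigma\|>1/(2M_0)$. In both cases
$$\|H\|\le2M_0\|\hat\Sigma_Q-\Sigma\|=O_*(\sigma).$$
The iteration can be written as
$$\hat\lambda_l-\lambda=H(\hat\lambda_{l-1}-\lambda)+kG(\mathbb P_{(l)}-P)[e_Q-h_Qv_Q^\top\hat\lambda_{l-1}].\tag{A.2}$$
Induction and Hölder's inequality give $\hat\lambda_l-\lambda=O_*(\sigma)$ for $1\le l\le q$. This proves the first claim.

*The remainder.* We have $P[\hat w_QY]=\mathbb E[\delta_Q]+k^{-1}\beta^\top\Sigma(\hat\lambda_q-\lambda)$. Unrolling (A.2) yields
$$\hat\tau_Q=\mathbb E[\delta_Q]-k^{-1}\beta^\top\Sigma H^q\lambda+\sum_{l=1}^{q+1}(\mathbb P_{(l)}-P)[F_l],$$
where $F_{q+1}=\hat w_QY$ and
$$F_l=\beta^\top\Sigma H^{q-l}G\,(e_Q-h_Qv_Q^\top\hat\lambda_{l-1}),\qquad l\le q .$$
Each $F_l$ is supported on $Q$ and is determined by the folds before $l$. Since $\Sigma G=I-\Sigma H\Sigma^{-1}$ and $q\ge2$, in supremum norm
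$$F_l=O_*(\eta)\ \ (l<q),\qquad F_q=(\delta-wy)1_Q+O_*(\eta),\qquad F_{q+1}=wY1_Q+O_*(\eta).$$
Denote these $O_*(\eta)$ terms by $\tilde F_{lQ}$. The choice of $q$ gives $\sigma^q\le1/N\le k^{-2\alpha}$. Together with (A.1), this shows
$$R_Q=O_*(k^{-1-2\alpha})+\sum_{l=1}^{q+1}(\mathbb P_{(l)}-P)[\tilde F_{lQ}].$$

Conditioning on the earlier folds, each term of the sum has root mean square at most $C\eta/\sqrt{kN}\le C\eta^2/k$. This proves the second claim.

For the third, the functions $\tilde F_{lQ}$ have disjoint supports as $Q$ varies. Hence $(\mathbb P_{(l)}-P)[\sum_Q\tilde F_{lQ}]$ has root mean square at most $C\eta/\sqrt N$. This is at most $Ck^{-2\alpha}$ because $k^{2\alpha+1/2}\le N$. ∎

### A.2 Proof of Theorem 3.1

If $K_0<k_{j_0}$, then $\Delta(N,K)\ge c$ and the bound is trivial. Otherwise $\Delta(N,K_0)\le C\Delta(N,K)$, and the definitions of $J$ and $L$ give
$$\frac1N+k_L^{-2\alpha}+\frac{k_J^{-2\alpha}+k_L/N}{\sqrt{K_0}}\le C\Delta(N,K).\tag{A.3}$$
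The weights do not involve the outcomes. They lie in the span of the coordinates of $v_Q$ restricted to single folds, with $Q$ ranging over the cubes used. Hence $\hat\tau_K\in\mathcal S(K)$.

Given the data, the mean of (3.1) telescopes to $\sum_{Q\in\mathcal Q_L}\hat\tau_Q$. By Lemma A.1, the average of this sum over the relabelings has a remainder with root mean square at most $Ck_L^{-2\alpha}$.

By additivity of $\Lambda_Q$, we have $d_Q=\sum_{Q'}R_{Q'}-R_Q$. So $\|k_jd_Q\|_2\le C\eta_j^2$ for $Q\in\mathcal Q_j$. The expected conditional variance of (3.1) is therefore at most
$$C\sum_{j=J}^{L-1}\frac{\eta_j^4}{n_j}\le\frac C{K_0}\sum_{j=J}^{L-1}\Big\{k_j^{-2\alpha}k_J^{-2\alpha}+\frac{k_jk_L}{N^2}\Big\}\le\frac C{K_0}\Big\{k_J^{-4\alpha}+\frac{k_L^2}{N^2}\Big\}.$$
The triangle inequality over the relabelings and (A.3) finish the proof. ∎

### A.3 Proof of Theorem 3.2

Take $K_0,J,L$ as above, enlarging $C_1$ if necessary. We treat one labeling of the folds and then average. Use the inner product $\mathbb P_{(q+1)}$ on the last fold.

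Let $V_j$ be spanned by the coordinates of $v_Q$ for $Q\in\mathcal Q_j$, and let $V_{-1}=\{0\}$. These spaces are nested and known to both parties. The first party knows $W=\sum_{Q\in\mathcal Q_L}\hat w_Q\in V_L$. Put $\chi_j^2=k_j^{-2\alpha}+k_L/N$. By Lemma A.1 and (A.3), it suffices to approximate $\langle W,Y\rangle$ with mean squared error $C\chi_J^4/K_0$, using $CK_0$ bits on average.

Let $W^{j},Y^{j}$ be the projections on $V_j\ominus V_{j-1}$ for $0\le j\le J$, and let $W^*,Y^*$ be the projections on $V_L\ominus V_J$. Both $w$ and $\mathbb E[Y|X,Z]$ are within $Ck_j^{-\alpha}$ of $V_{j-1}$, and Lemma A.1 gives $\mathbb E\|W-w\|^2\le C\eta_L^2$. Let $\mathcal F$ be generated by the other folds and the design of the last one, so that $W$ is $\mathcal F$-measurable. Given $\mathcal F$, the outcome noise contributes at most $C/N$ per dimension. Therefore
$$\mathbb E\|W^j\|^2\le C\chi_j^2,\qquad\mathbb E\big[\|Y^j\|^2\,\big|\,\mathcal F\big]\le C\chi_j^2,$$
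and the same bounds hold for $W^*,Y^*$ with $\chi_J$.

To send a number $x$ *with mesh $\ell$*, round it at random and without bias to an adjacent multiple of $\ell$. The error variance is at most $\ell^2$. A prefix code for the integers (Elias, 1975) needs at most $C\log(2+|x|/\ell)$ bits.

*Coarse part.* Send the coordinates of $W^j$ in an orthonormal basis, independently, with mesh $\ell_j=\chi_JK_0^{-1/2}(k_j/k_J)^{2\alpha}$. Since $\chi_j\le\chi_J(k_J/k_j)^\alpha$, the mean squared error in $\sum_j\langle W^j,Y^j\rangle$ is at most
$$C\sum_{j\le J}\ell_j^2\chi_j^2\le C\chi_J^4/K_0 .$$
Level $j$ has at most $Ck_j$ coordinates, and $\chi_j/(\sqrt{k_j}\,\ell_j)\le C(k_J/k_j)^{3\alpha+1/2}$. By Jensen's inequality, the expected number of bits is at most $C\sum_{j\le J}k_j(1+J-j)\le CK_0$.

*Fine part.* We use a random sketch in the manner of Alon, Matias and Szegedy (1999). From the seed, draw independent standard Gaussian vectors $g_1,\dots,g_{K_0}$ in $V_L\ominus V_J$. Send each $\langle W,g_i\rangle$ with mesh $\chi_J$, at an expected total cost of $CK_0$ bits. The second party multiplies the $i$th number by $\langle Y,g_i\rangle$ and averages over $i$.

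Given the data, the result has mean $\langle W^*,Y^*\rangle$ and variance at most $(2\|W^*\|^2+\chi_J^2)\|Y^*\|^2/K_0$. Conditioning on $\mathcal F$ bounds the expectation of this variance by $C\chi_J^4/K_0$. ∎

### A.4 The Least Favorable Laws

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^r$, such that $|\psi|\le1$ and $\psi$ changes sign under $x_1\mapsto1-x_1$. Let $k$ be an $r$th power. Divide $[0,1]^r$ into $k$ equal cubes, and let $\psi_j$ be $\psi$ moved affinely to the $j$th cube. For $a\in[-1,1]^k$, put
$$g_a=\epsilon\sum_ja_j\psi_j,\qquad\epsilon=c_0k^{-\alpha}.$$
Here $c_0\le1/100$ is small enough that every $g_a$ has Hölder norm at most one.

For $a,b\in[-1,1]^k$, define a law $P_{ab}$ as follows. Let $X$ be uniform, let $S=2Z-1$ and $U$ be fair signs, and let the three be independent. Put $\delta=2g_b/(1/2+g_a)$. Given $(X,Z,U)$, draw $2D-1$, $Y(0)$ and $Y(1)$ as independent signs with
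$$\mathbb E[2D-1|X,Z,U]=S(\tfrac12+g_a)+\tfrac14U,$$
$$\mathbb E[Y(d)|X,Z,U]=(d-\tfrac12)\delta+\big\{4(\tfrac12+g_a)g_b-2\delta\big\}U .$$
These means lie in $(-1,1)$. Set $Y=Y(D)$. All the identification conditions of Section 2 hold, and
$$\delta^D=\tfrac12+g_a,\qquad\mathbb E[Y|X,Z]=Sg_b,\qquad\mathbb E[(2D-1)Y|X,Z]=(\tfrac12+g_a)g_b .$$
So $P_{ab}\in\mathcal P$. The binary variables $D$ and $Y$ are uncorrelated given $(X,Z)$, and hence conditionally independent. The conditional law of $D$ involves only $a$, and that of $Y$ involves only $b$.

By the antisymmetry of $\psi$,
$$\tau=-2\int\frac{g_ag_b}{1/4-g_a^2}.\tag{A.4}$$
For sign vectors $a$ and $b$, this equals $-\Gamma a^\top b/k$, where $\Gamma=2\epsilon^2\int\psi^2/(1/4-\epsilon^2\psi^2)\asymp k^{-2\alpha}$.

Under $P_{ab}$, the function $\varphi-4SY$ has mean zero and is $O(\epsilon)$. Define $\tilde\tau=\hat\tau-4\mathbb P_N[SY]$. Then
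$$\|R(\hat\tau)-(\tilde\tau-\tau)\|_2\le C\epsilon/\sqrt N.\tag{A.5}$$

We distinguish two cases.

*Case I: the first term of (2.2) is at least as large as the second.* Then $\bar K^{2\alpha+1+1/(4\alpha)}\le N$, so $\bar K=K$ and $K^{2\alpha+1}\le N^{1-c}$. We take $k\asymp K$, which gives $\Delta\asymp\Gamma/\sqrt k$.

*Case II: the second term is larger.* We take $k\asymp(N\sqrt{\bar K})^{1/(2\alpha+1)}$. Then $k\to\infty$, $\Delta\asymp\Gamma$, and
$$N\epsilon^2/k\le C\bar K^{-1/2},\qquad\min(k,K+1)\le C\bar K.\tag{A.6}$$

In both cases $k\le CN^{2/(4\alpha+1)}$ and $\epsilon/\sqrt N=o(\Delta)$, uniformly in $K$. By (A.5), it is enough to prove Theorem 4.1 with $\tilde\tau-\tau$ in place of $R(\hat\tau)$. Let $\mathcal E$ be the event that every cube contains at most $2N/k$ observations. Chernoff's bound gives $P(\mathcal E^c)\le ke^{-N/(3k)}\to0$.

Now condition on a design in $\mathcal E$, and let each of $a$ and $b$ be uniform on $\{\pm1\}^k$. Let $A_j$ and $B_j$ be the treatments and the outcomes in cube $j$, and put
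$$t_j=\mathbb E[a_j|A_j],\qquad t_j'=\mathbb E[b_j|B_j].$$
These variables are centered and bounded by one. They also satisfy
$$\mathbb E\,e^{t_j^2/\sigma^2}\le2,\qquad\mathbb E\,e^{t_j'^2/\sigma^2}\le2,\qquad\sigma^2=C\min\{1,N\epsilon^2/k\}.\tag{A.7}$$

If $N\epsilon^2/k>1$, this follows from boundedness. Otherwise, write $t_j=\tanh(\ell_j/2)$, where $\ell_j$ is the log likelihood ratio of $a_j=1$ against $a_j=-1$. Given $a_j$, it is a sum of at most $2N/k$ independent terms, each of size $O(\epsilon)$ and with mean $O(\epsilon^2)$. Hoeffding's inequality gives (A.7) for $t_j$, and $t_j'$ is handled in the same way.

### A.5 Proof of Theorem 4.1 for $\mathcal S(K)$

We use one elementary fact. Let $T$ be a constant plus a sum of independent centered variables, each with kurtosis at most $3$. Then $\mathbb ET^4\le24(\mathbb ET^2)^2$, and the Paley–Zygmund inequality gives
$$P\big(|T|\ge\tfrac12\|T\|_2\big)\ge1/50.\tag{A.8}$$

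Use the inner product $\mathbb P_N$ on $\mathbb R^N$, and write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$. Put
$$\tilde W=W-4S,\qquad\omega_j=-\frac{k\epsilon}\Gamma\langle\tilde W,S\psi_j\rangle .$$
The vector $\omega$ lies in a subspace $\mathcal L\subset\mathbb R^k$ that is determined by the design and the seed and has dimension at most $\min(k,K+1)$. For sign vectors $a$ and $b$,
$$\tilde\tau-\tau=\frac\Gamma k\,b^\top(a-\omega)+\langle\tilde W,Y-Sg_b\rangle .$$

Suppose that $P_{ab}(|\tilde\tau-\tau|\ge x)\le10^{-4}$ for all sign vectors. We must show that $x\ge c\Delta$. Given the design, the seed and the treatments, the variables $Y_i-S_ig_b(X_i)$ are independent and centered, with variance at least $1/2$ and kurtosis at most $3$. By (A.8), the conditional root mean square of $\tilde\tau-\tau$ is less than $2x$ with probability at least $0.995$. On that event,
$$\frac\Gamma k\,|b^\top(a-\omega)|<2x,\qquad\|\tilde W\|\le3\sqrt N\,x.\tag{A.9}$$

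*Case I.* Take $k\ge4(K+1)$, and let $a$ and $b$ be independent and uniform. Since $a$ is independent of $\mathcal L$, we have $\mathbb E|\mathrm{proj}_{\mathcal L}a|^2\le k/4$. So $|a-\omega|^2\ge k/2$ with probability at least $1/2$.

The vector $b$ is independent of $(a,\omega)$. By (A.8), $|b^\top(a-\omega)|\ge\sqrt{k/8}$ with probability at least $1/100$. This event intersects (A.9), so $2x\ge\Gamma/\sqrt{8k}\ge c\Delta$.

*Case II.* Let $a$ be uniform and set $b=a$. Let $\mathcal E'=\mathcal E\cap\{\|\tilde W\|\le3\sqrt Nx\}$. On $\mathcal E'$, the Cauchy–Schwarz inequality in each cube and (A.6) give
$$|\omega|^2\le\frac{2k\epsilon^2}{\Gamma^2}\|\tilde W\|^2\le\frac{Ck^2x^2}{\Gamma^2\sqrt{\bar K}} .$$
Given the design, the seed and the treatments, the $a_j$ are independent with means $t_j$. The conditional second moment of $a^\top\omega$ is thus at most $(|\mathrm{proj}_{\mathcal L}t|^2+1)|\omega|^2$.

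Given only the seed and a design in $\mathcal E$, the $t_j$ are independent and centered, with variance at most $\sigma^2$. By (A.6) and (A.7), the conditional mean of $|\mathrm{proj}_{\mathcal L}t|^2$ is at most $\sigma^2\dim\mathcal L\le C\sqrt{\bar K}$. Hence
$$\mathbb E\big[(a^\top\omega/k)^2\,1_{\mathcal E'}\big]\le Cx^2/\Gamma^2 .$$
If $x\le\Gamma/4$, then (A.9) forces $a^\top\omega/k>1/2$, so the left side is at least $1/8$ for large $N$. Either way, $x\ge c\Gamma\ge c\Delta$. ∎

### A.6 An Information Inequality

Let $\mathrm{KL}$ denote Kullback–Leibler divergence and $I$ mutual information. We use the variational inequality
$$\mathbb E_{\nu}F\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^F.\tag{A.10}$$

**Lemma A.2.** *Let $(A_j,B_j)$, $j\le k$, be independent pairs with finitely many values. Denote their law by $P$ and the product of all their marginals by $P^0$. Suppose that pair $j$ has density $1+t_j(A_j)t_j'(B_j)$ with respect to $P^0$, where $t_j,t_j'$ are centered and*
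$$|t_jt_j'|\le\tfrac12,\qquad\mathbb E\,e^{t_j^2/\sigma_1^2}\le2,\qquad\mathbb E\,e^{t_j'^2/\sigma_2^2}\le2 .$$
*Let $\Pi$ be the transcript of a finite protocol between a holder of $A=(A_j)$ and a holder of $B=(B_j)$, and let $|\Pi|$ be its length. Then, for an absolute constant $C$,*
$$\mathrm{KL}(P_\Pi\|P^0_\Pi)\le C\sigma_1^2\sigma_2^2\min\{k,\ \mathbb E_P|\Pi|\}.$$

Steps 1 and 4 below are the standard reduction and tensorization; see Hadar et al. (2019). Steps 2 and 3 supply the bound for a single pair.

*Proof.* The superscript $0$ refers to $P^0$. The probability of reaching a node of the protocol is a function of $A$ times a function of $B$. So under $P^0$ the inputs stay independent at each node, and a bit sent by one party leaves the conditional law of the other party's input unchanged. This remains true if the parties use private randomness.

*Step 1: reduction.* The chain rule gives
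$$I(A;B)=\mathrm{KL}(P_\Pi\|P_\Pi^0)+\mathbb E\,\mathrm{KL}(P_{AB|\Pi}\|P^0_{AB|\Pi}).$$
Since $P^0_{AB|\Pi}$ is a product law, the last term is at least $I(A;B|\Pi)$. Thus
$$\mathrm{KL}(P_\Pi\|P_\Pi^0)\le I(A;B)-I(A;B|\Pi).\tag{A.11}$$
Also $I(A;B)\le\sum_j\mathbb E[t_jt_j']=\sum_j\mathbb E t_j^2\,\mathbb E t_j'^2\le k\sigma_1^2\sigma_2^2$. This proves the bound with $k$.

*Step 2: one pair.* Suppose that $k=1$, and allow private randomness. For $i=1,2$, put $\mu_i=\mathbb E^0[t^i|\Pi]$ and $\mu_i'=\mathbb E^0[t'^i|\Pi]$. Apply (A.10) with $F=\log(1+tt')$ to $P_{AB|\Pi}$ and the product of its marginals. Since $I(A;B)=\mathbb EF$, we obtain
$$I(A;B)-I(A;B|\Pi)\le\mathbb E\big[\mathbb E(t|\Pi)\,\mathbb E(t'|\Pi)\big]=\mathbb E^0\,\frac{(\mu_1+\mu_2\mu_1')(\mu_1'+\mu_2'\mu_1)}{1+\mu_1\mu_1'} .$$
The equality is Bayes' formula, with $dP_\Pi/dP_\Pi^0=1+\mu_1\mu_1'$.

Let $\Phi=\mu_1^2\mu_2'+\mu_2\mu_1'^2$. The last fraction equals
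$$\mu_1\mu_1'+\frac{\Phi+\mu_2\mu_2'\mu_1\mu_1'-(\mu_1\mu_1')^2}{1+\mu_1\mu_1'} .$$
We have $\mathbb E^0[\mu_1\mu_1']=\mathbb E^0[tt']=0$, $|\mu_1\mu_1'|\le1/2$ and $\mu_2\mu_2'\le1/4$. Moreover $\mu_2\mu_2'|\mu_1\mu_1'|\le\sqrt{\mu_2\mu_2'}\,\Phi/2\le\Phi/4$. Therefore
$$I(A;B)-I(A;B|\Pi)\le\tfrac52\,\mathbb E^0\Phi .$$

*Step 3: stopping.* Define $\mu_i$ and $\mu_i'$ in the same way at every node. At each node, let $\mathcal K$ and $\mathcal K'$ be the divergences of the $P^0$-conditional laws of $A$ and $B$ from their marginals. By (A.10),
$$\mu_2\le\sigma_1^2(\mathcal K+\log2).$$
A centered variable with $\mathbb Ee^{t^2/\sigma_1^2}\le2$ satisfies $\mathbb Ee^{xt}\le e^{Cx^2\sigma_1^2}$ for all $x$. So (A.10) also gives $\mu_1^2\le C\sigma_1^2\mathcal K$. The same bounds hold for the primed quantities, with $\sigma_2$.

Stop at the first node where $\mu_2>2\sigma_1^2$ or $\mu_2'>2\sigma_2^2$. The root is not such a node. If no such node is reached, then at the final node
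$$\Phi\le C\sigma_1^2\sigma_2^2(\mathcal K+\mathcal K').$$
If one is reached, only one of the two thresholds is exceeded there, because a bit changes only one conditional law. Suppose it is the first. Then $\mu_2\le2\sigma_1^2\mathcal K$ and $\mu_2'\le2\sigma_2^2$. By symmetry, at any stopping node
$$\mu_2\mu_2'\le4\sigma_1^2\sigma_2^2(\mathcal K+\mathcal K').$$

At the final node, $\Phi\le2\mu_2\mu_2'$. The product $\mu_2\mu_2'$ is the conditional expectation of $t^2t'^2$, so it is a $P^0$-martingale. On the stopping event, its final value and its stopped value thus have the same expectation.

The expectation of $\mathcal K+\mathcal K'$, for either the final or the stopped transcript, is at most $I^0(\Pi;A)+I^0(\Pi;B)$. Adding the two events,
$$\mathbb E^0\Phi\le C\sigma_1^2\sigma_2^2\{I^0(\Pi;A)+I^0(\Pi;B)\}.$$
Independence under $P^0$ and the inequality $P^0\le2P$ give
$$I^0(\Pi;A)\le I^0(\Pi;A|B)\le\mathbb E^0\,\mathrm{KL}(P_{\Pi|AB}\|P_{\Pi|B})\le2I(\Pi;A|B).$$
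The same holds with $A$ and $B$ exchanged. For one pair, we have proved
$$I(A;B)-I(A;B|\Pi)\le C\sigma_1^2\sigma_2^2\{I(\Pi;A|B)+I(\Pi;B|A)\}.\tag{A.12}$$

*Step 4: many pairs.* Let $\Xi_j=(A_{<j},B_{>j})$. Given $\Xi_j$, the variables $A_{>j}$, $B_{<j}$ and $(A_j,B_j)$ are independent. So $\Pi$ is then the transcript of a protocol for $(A_j,B_j)$ with private randomness. The chain rule gives $I(A;B|\Pi)\ge\sum_jI(A_j;B_j|\Pi,\Xi_j)$. Applying (A.12) conditionally,
$$I(A;B)-I(A;B|\Pi)\le C\sigma_1^2\sigma_2^2\sum_j\{I(\Pi;A_j|B_j,\Xi_j)+I(\Pi;B_j|A_j,\Xi_j)\}.$$
Since $A_j\perp B_{<j}|(B_j,\Xi_j)$, the first summand is at most $I(\Pi;A_j|A_{<j},B)$. These terms sum to $I(\Pi;A|B)$. Likewise, the second summands sum to at most $I(\Pi;B|A)$. Each total is at most the entropy of $\Pi$, which is at most $(\log2)\,\mathbb E_P|\Pi|$ because the transcripts form a prefix code. Combining this with (A.11) proves the lemma. ∎

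### A.7 Proof of Theorem 4.1 for $\mathcal B(K)$

Let the pairs $(a_j,b_j)$ be independent, each consisting of two fair signs. We compare the prior with $\mathbb E[a_jb_j]=0$ against the prior with $\mathbb E[a_jb_j]=\theta\in(0,1/2]$. The design has the same law under both.

The second party can compute $\tilde\tau$. Let that party send one more bit, indicating whether $\tilde\tau<-\Gamma\theta/2$.

Condition on the seed and on a design in $\mathcal E$. The inputs take finitely many values, so the protocol is almost surely finite. The law of $(A_j,B_j)$ under the second prior has density $1+\theta t_jt_j'$ with respect to its law under the first. By (A.7), Lemma A.2 applies with $\sigma_1=\theta\sigma$ and $\sigma_2=\sigma$. By Pinsker's and Jensen's inequalities, the two error probabilities of the last bit, viewed as a test, sum to at least
$$1-P(\mathcal E^c)-C\theta\sigma^2\sqrt{\min(k,K+1)} .$$

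Under the two priors, $\tau$ has mean $0$ and $-\Gamma\theta$ respectively, and variance at most $\Gamma^2/k$. It is therefore within $\Gamma\theta/4$ of its mean, except with probability $16/(k\theta^2)$. If in addition $|\tilde\tau-\tau|<\Gamma\theta/4$, the test is correct. Hence
$$2\max_{a,b}P_{ab}\big(|\tilde\tau-\tau|\ge\Gamma\theta/4\big)\ge1-P(\mathcal E^c)-C\theta\sigma^2\sqrt{\min(k,K+1)}-\frac{32}{k\theta^2}.$$

Let $\theta_0$ be a small constant. In Case I, take $\theta=\theta_0/\sqrt K$, let $k$ be the smallest $r$th power above $K/\theta_0^4$, and use $\sigma^2\le C$. In Case II, take $\theta=\theta_0$ and use (A.6). In both cases the right side exceeds $1/2$ for large $N$, and $\Gamma\theta\asymp\Delta$. ∎

### A.8 Proofs of Corollaries 4.2 and 5.1 and Proposition 5.2

*Corollary 4.2.* The first term of (2.2) is $o(N^{-1/2})$ exactly when $\bar K/N^{1/(4\alpha+1)}\to\infty$. The second is $o(N^{-1/2})$ exactly when $\bar K/N^{1/(2\alpha)-1}\to\infty$. Since $\kappa<2/(4\alpha+1)$ for $\alpha>1/4$, we may replace $\bar K$ by $K$ in both conditions. Theorems 3.1, 3.2 and 4.1 now give the equivalences. The central limit theorem gives the last claim. ∎

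*Corollary 5.1.* The first party truncates and rounds $\hat\gamma$ and sends it with $O(K\log N)$ bits. By stability, the resulting estimator is efficient whenever $\hat\tau$ is. Apply Corollary 4.2. ∎

*Proposition 5.2.* Write $K=K_2$, and suppose that $K=O(N^{1/(4\alpha)})$ along a subsequence. The growth condition then gives $K^{2\alpha+1}=o(N)$. In this proof, constants may depend on $\rho$ and on the sequences.

Take $k\asymp K$ with $k\ge2K$. Let $a$ be a vertex of the nonempty polytope
$$\Big\{a\in[-1,1]^k:\ \int g_a\,u_{K_2}=0\Big\}.$$
At least $k-K$ coordinates of $a$ equal $\pm1$. By (A.4), $\tau\le-c\epsilon^2$ under $P_{aa}$.

Under this law, $\mathbb E[Su_{K_1}]=0$ and $\mathbb E[(2SD-1/2)u_{K_2}]=0$. Let $\lambda^*=\beta^*$ and $\gamma^*$ be the coefficients of the constant functions for which $\rho'=2$ and $\tanh=1/2$. The gradients of the first two objectives at $\lambda^*$ and $\beta^*$ are $\pm\mathbb P_N[Su_{K_1}]=O_p(\sqrt{K/N})$.

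The sample Gram matrices, overall and within each instrument arm, differ from their means $I$ and $I/2$ by $O_p(\zeta\sqrt{K/N})=o_p(1)$. With probability tending to one, each of the three objectives is therefore strongly concave, with a fixed modulus, within distance $c/\zeta$ of its starred point. Since $\sqrt{K/N}=o(1/\zeta)$, concavity gives
$$|\hat\lambda-\lambda^*|+|\hat\beta-\beta^*|=O_p(\sqrt{K/N}).$$
Hence $\|\hat z-2S\|=O_p(\sqrt{K/N})$ in the $\mathbb P_N$ norm.

The gradient of the third objective at $\gamma^*$ is
$$\mathbb P_N[(2SD-\tfrac12)u_{K_2}]+\mathbb P_N[D(\hat z-2S)u_{K_2}]=O_p(\sqrt{K/N}).$$
So $|\hat\gamma-\gamma^*|=O_p(\sqrt{K/N})$ as well, and the fitted first stage converges uniformly to $1/2$. Thus $\tilde W=W-4S$ satisfies $\|\tilde W\|=O_p(\sqrt{K/N})=o_p(\epsilon)$.

Since $Y\perp D|(X,Z)$ and $N^{-1/2}=o(\epsilon)$,
$$\tilde\tau=\langle\tilde W,Sg_a\rangle+\langle\tilde W,Y-Sg_a\rangle=o_p(\epsilon^2)+o_p(\epsilon/\sqrt N)=o_p(\epsilon^2).$$
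By (A.5), $R(\hat\tau)=-\tau+o_p(\epsilon^2)$. With probability tending to one, this is at least $c\epsilon^2\ge cN^{-1/2}$. The estimator is therefore not efficient on $\mathcal P$. ∎
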